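\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\begin{document}

\begin{center}
{\Large\bf The reach of commuting preconditioners\\ for Gaussian index one matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\

Three-step alternating iterations built from proper G-weak regular splittings converge only if the coefficient matrix is group monotone. Nandi, Sahoo and Mishra proposed to remove this restriction with a preconditioner that commutes with the matrix, and left its construction open. In this article, we determine how much can be gained in this way. We first reduce the existence and the construction of such a preconditioner to a linear program. We then consider a Gaussian $n\times n$ matrix of fixed nullity $d$, as $n\to\infty$. For $d\ge1$, some commuting preconditioner makes it group monotone with probability $(C_d+o(1))\gamma^n$, where $C_d$ and $\gamma\approx0.3368$ are explicit. Without preconditioning, the probability has the exact order $n^{-3d-2}4^{-n}$ for each $d\ge0$. In particular, a matrix with independent standard normal entries has a non-negative inverse with probability of order $n^{-2}4^{-n}$.

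\section{Introduction}

A real square matrix is \emph{monotone} if it has an entrywise non-negative inverse. This property underlies the convergence theory of regular and weak regular splittings (see \cite{bp}). When $\operatorname{rank}A=\operatorname{rank}A^2$, that is, when $A$ has index at most one, the role of the inverse is played by the \emph{group inverse} $A^\#$. It inverts $A$ on the range $R(A)$ and vanishes on the null space $N(A)$. The matrix $A$ is \emph{group monotone} if $A^\#\ge0$.

Wei \cite{wei} studied splitting iterations that converge to $A^\#b$. Extending the two-step method of Benzi and Szyld \cite{bs}, Nandi, Sahoo and Mishra \cite{nsm} combined three proper splittings $A=K-L=U-V=X-Y$ into a scheme with the iteration matrix
\begin{equation}\label{H}
H=X^\#YU^\#VK^\#L .
\end{equation}
They proved convergence for proper G-weak regular splittings of a group monotone matrix. Shekhar and Sharma \cite{ss} later treated splittings of type II under the same assumption on $A$. To reach other matrices, it was proposed in \cite{nsm} to solve $QAx=Qb$, where
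\begin{equation}\label{Q}
Q \text{ is nonsingular},\qquad QA=AQ,\qquad (QA)^\#\ge0 .
\end{equation}
Commutation preserves the solution $A^\#b$. A scalar $Q$ works if $A^\#\ge 0$ or $A^\#\le0$, and the case of mixed signs was posed there as an open problem.

We solve this problem, and then measure how far the best possible choice of $Q$ extends the theory. Let $A$ be a Gaussian $n\times n$ matrix with a uniformly distributed null space of fixed dimension $d$. Our main results, Theorems \ref{main1} and \ref{main2}, state that, as $n\to\infty$,
\begin{align*}
\Prob(\text{some $Q$ satisfies \eqref{Q}})&=(C_d+o(1))\,\gamma^n &&(d\ge1),\\
\Prob(A^\#\ge0)&\asymp n^{-3d-2}\,4^{-n} &&(d\ge0).
\end{align*}
Here $\asymp$ means equality up to factors bounded in terms of $d$, and
\begin{equation}\label{gamma}
\gamma=\max_{a\in\R}\psi(a)\approx0.3368,\qquad
\psi(a)=\frac{\frac\pi2+\arcsin\frac{2a}{2+a^2}}{\pi\sqrt{4+a^4}} .
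\end{equation}
In this model, therefore, preconditioning raises the base of the exponential from $1/4$ to $\gamma$, and no construction of $Q$ can raise it further.

We know of no earlier determination of either probability. For independent entries uniform on $(-1,1)$, Farina and Korotov \cite{fk} estimated the probability of monotonicity heuristically as $2^{-n^2}$. We show that it is $4^{-n}$ up to a polynomial factor in their model too. Our eigenvector criterion for \eqref{Q} is close to the theorem of Kirkland, Qiao and Zhan \cite{kqz}: some polynomial in $A$ is entrywise positive exactly when $A$ has a simple real eigenvalue with positive left and right eigenvectors. Our counting formula starts from the work of Edelman, Kostlan and Shub \cite{eks}. For $d=0$, it contains Fyodorov's joint density of a real eigenvalue and its eigenvector overlap \cite{fy}.

The article is arranged as follows. Section 2 collects notation and preliminary results. Section 3 characterizes the matrices that satisfy \eqref{Q} for some $Q$. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

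\section{Preliminaries}

Inequalities between matrices or vectors are entrywise. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\rho(\cdot)$ for the spectral radius. The orthogonal projector onto a subspace $\cL$ is $P_\cL$. The matrix $E=AA^\#$ is the projector onto $R(A)$ along $N(A)$. Both $A^\#$ and $E$ are polynomials in $A$ without constant term.

The letters $C$ and $\delta$ denote positive constants that depend only on $d$ and may change from line to line. In asymptotic statements, $n$ is large.

\subsection{Proper splittings}

A splitting $A=U-V$ is \emph{proper} if $U$ has the same range and null space as $A$. It is \emph{proper G-weak regular} if moreover $U^\#\ge0$ and $U^\#V\ge0$.

\begin{theorem}[Theorem 4.1, \cite{nsm}]\label{conv}
If the three splittings in \eqref{H} are proper G-weak regular and $A^\#\ge0$, then $\rho(H)<1$.
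\end{theorem}

The assumption $A^\#\ge0$ is also necessary. Indeed, $H\ge0$, and the proof in \cite{nsm} gives
\[
(I-H)A^\#=X^\#+X^\#YU^\#+X^\#YU^\#VK^\#\ge0 .
\]
If $\rho(H)<1$, multiplication by $\sum_kH^k$ yields $A^\#\ge0$. Thus the two probabilities in the introduction measure exactly the matrices that have a convergent scheme of this kind, with and without a commuting preconditioner.

\subsection{Gaussian matrices}

A vector or matrix is \emph{standard Gaussian} if its entries are independent $N(0,1)$ variables. We use three known results. The first is the change of variables for the partial Schur decomposition. Equivalently, it is the Kac--Rice formula for the zeros of $(\lambda,v)\mapsto B^Tv-\lambda v$.

\begin{theorem}[\cite{eks}]\label{eks}
Let $B$ be standard Gaussian of order $r$, and let $f(\lambda,v,B)\ge0$ be measurable. Summing over real $\lambda$ and unit $v$ with $v^TB=\lambda v^T$, we have
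\[
\E\sum f=(2\pi)^{-r/2}\int_\R\int_{S^{r-1}}e^{-\lambda^2/2}\,
\E\big[\,|\det(B_1-\lambda I)|\,f\ \big|\ v^TB=\lambda v^T\big]\,dv\,d\lambda ,
\]
where $B_1$ is the restriction of $B$ to $v^\perp$ and $dv$ is surface measure.
\end{theorem}

\begin{theorem}[\cite{ch}]\label{macg}
The span of $d$ independent $N(0,\Sigma)$ vectors in $\R^p$ has density $(\det\Sigma)^{-d/2}\det(F^T\Sigma^{-1}F)^{-p/2}$ with respect to the uniform law on $d$-dimensional subspaces. Here the columns of $F$ are an orthonormal basis of the subspace.
\end{theorem}

The third result is a consequence of the large deviation principle, at speed $r^2$, for the circular law.

\begin{theorem}[\cite{bz}]\label{hole}
For every $\varepsilon>0$ there is $\delta_\varepsilon>0$ such that, for large $r$, a real standard Gaussian matrix of order $r$ has no eigenvalue of modulus less than $\varepsilon\sqrt r$ with probability at most $e^{-\delta_\varepsilon r^2}$.
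\end{theorem}

\subsection{Positive unit vectors}

For $|\varrho|\le1/\sqrt2$, let $(g_i,h_i)$, $1\le i\le n$, be independent pairs with density proportional to $\exp(-(x^2+y^2)/2+\varrho xy)$ on $(0,\infty)^2$. The normalizing integral is
\[
M(\varrho)=\frac{\theta}{\sqrt{1-\varrho^2}},\qquad \theta=\frac\pi2+\arcsin\varrho .
\]
Put $u=g/|g|$, $v=h/|h|$ and $c=u^Tv$. We denote this law by $\Prob^+_\varrho$ and omit the subscript when $\varrho=0$. Under $\Prob^+$, the vectors $u$ and $v$ are independent and uniform on the positive part of the sphere.

\begin{lemma}\label{pos}
The following statements hold uniformly in $|\varrho|\le1/\sqrt2$.

$(i)$ For each $q>0$, $\E^+_\varrho c^{-q}$ is bounded over $n\ge4q$.

$(ii)$ In probability,
\[
c\to\bar c(\varrho)=\frac{\varrho\theta+\sqrt{1-\varrho^2}}{\theta+\varrho\sqrt{1-\varrho^2}} .
\]
Moreover, $\Prob^+(c\notin[\frac12,\frac34])\le Ce^{-\delta n}$.

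$(iii)$ Uniformly over measurable $F\ge0$,
\[
4^{-n}\E^+\big[F(c)(1-\varrho c)^{-n}\big]
=(1+o(1))\Big(\frac{M(\varrho)}{2\pi}\Big)^n\E^+_\varrho\big[F(c)(1-\varrho c)^{-1/2}\big].
\]
\end{lemma}

\begin{proof}
$(i)$ The arithmetic-geometric mean inequality gives $c^{-1}\le(|g||h|/n)\prod_i(g_ih_i)^{-1/n}$. The first factor has bounded moments. By Jensen's inequality, the $2q$-th moment of the product is at most $(\E^+_\varrho(g_1h_1)^{-1/2})^{4q}<\infty$. Now apply the Cauchy--Schwarz inequality.

$(ii)$ We have $\E^+_\varrho g_1h_1=M'/M$, and integration by parts gives $\E^+_\varrho g_1^2=1+\varrho M'/M$. The ratio of these is $\bar c(\varrho)$. The claims follow from the law of large numbers and from Chernoff's bound, since $\bar c(0)=2/\pi$.

$(iii)$ This is Fisher's computation for the sample correlation coefficient. The density of $\Prob^+_\varrho$ with respect to $\Prob^+$ is $(\pi/(2M))^ne^{\varrho c|g||h|}$. Under $\Prob^+$, the lengths $|g|,|h|$ are independent $\chi_n$ variables, independent of $(u,v)$. Using $|g||h|$ and $y=\log(|g|/|h|)$ as variables, we obtain
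\[
\E^+e^{x|g||h|}=\frac{\int_\R(\cosh y-x)^{-n}dy}{\int_\R(\cosh y)^{-n}dy}=(1+o(1))(1-x)^{-n+1/2}
\]
uniformly in $|x|\le1/\sqrt2$, by Laplace's method. Take $x=\varrho c$.
\end{proof}

\section{Commuting Preconditioners}

In this section, $A\ne0$ is a fixed matrix of index at most one. For a nonsingular $Q$ commuting with $A$, we have $(QA)^\#=A^\#Q^{-1}$ (Lemma 4.4, \cite{nsm}).

\begin{definition}
A \emph{positive triple} of $A$ consists of a real number $\lambda\ne0$ and unit vectors $u,v>0$ such that $Au=\lambda u$ and $v^TA=\lambda v^T$.
\end{definition}

\begin{theorem}\label{crit}
$(i)$ Some $Q$ satisfies \eqref{Q} if and only if the linear conditions
\begin{equation}\label{lp}
AW=WA,\qquad EW=W,\qquad W\ge0,\qquad W+E\ge0
\end{equation}
have a solution $W$. In that case, $Q=A^\#(W+\varepsilon E)^\#+I-E$ works for all but finitely many $\varepsilon\in(0,1)$.

$(ii)$ If $(\lambda,u,v)$ is a positive triple, then $Q=I-(1-\varepsilon)uv^T/(v^Tu)$ satisfies \eqref{Q} for all sufficiently small $\varepsilon$ with $\varepsilon\lambda>0$.

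$(iii)$ If $E$ is irreducible and some $Q$ satisfies \eqref{Q}, then $A$ has a positive triple.
\end{theorem}

\begin{proof}
Suppose that \eqref{Q} holds, and put $W_0=A^\#Q^{-1}\ge0$. This matrix commutes with $A$ and has the same range and null space. Hence $E=W_0W_0^\#=\sum_{k\ge1}t_kW_0^k$ for finitely many real $t_k$. Then $W=\sum_k|t_k|W_0^k$ satisfies \eqref{lp}.

If $E$ is irreducible, the same expansion shows that $W_0$ is irreducible. Its Perron root is then positive and simple, with right and left eigenvectors $u,v>0$. Since $A$ commutes with $W_0$, these are eigenvectors of $A$. They belong to the same eigenvalue because $v^Tu>0$, and this eigenvalue is nonzero because $u\notin N(W_0)=N(A)$. This proves $(iii)$.

Conversely, let $W$ satisfy \eqref{lp}. The matrix $W+\varepsilon E=(1-\varepsilon)W+\varepsilon(W+E)$ is non-negative, commutes with $A$ and vanishes on $N(A)$. For all but finitely many $\varepsilon$, it is invertible on $R(A)$. The stated $Q$ is then nonsingular, commutes with $A$, and gives $(QA)^\#=W+\varepsilon E$. This completes $(i)$.

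In $(ii)$, $Q$ commutes with $A$, and
\[
A^\#Q^{-1}=A^\#+\frac{\varepsilon^{-1}-1}{\lambda\,v^Tu}\,uv^T .
\]
This is positive for small $\varepsilon$ of the sign of $\lambda$.
\end{proof}

\section{Gaussian Matrices of Fixed Nullity}

Throughout this section, $d\ge0$ is fixed, $r=n-d\ge2$ and $m=r-1$.

\begin{definition}
A \emph{Gaussian matrix of nullity $d$} is $A=\Xi P_{\cN^\perp}$, where $\Xi$ is standard Gaussian of order $n$ and $\cN$ is an independent, uniformly distributed subspace of dimension $d$.
\end{definition}

Relative to $\cN^\perp\oplus\cN$, we have
\begin{equation}\label{block}
A=\begin{bmatrix}B&0\\D&0\end{bmatrix},\qquad A^\#=\begin{bmatrix}B^{-1}&0\\DB^{-2}&0\end{bmatrix},
\end{equation}
with $B$ and $D$ standard Gaussian. Almost surely, $A$ has index at most one and its nonzero eigenvalues are simple. It then has at most one positive triple, because left and right eigenvectors of distinct eigenvalues are orthogonal.

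The law of $A$ is invariant under orthogonal conjugation. If $S$ is not a multiple of $I$ and $O$ is a uniform orthogonal matrix, then $O^Te_j$ is almost surely not an eigenvector of $S$, so no off-diagonal entry of $OSO^T$ vanishes. Therefore $A^\#$ is almost surely irreducible, and so is $E$ when $d\ge1$.

\subsection{A counting formula}

Fix unit vectors $u,v$ with $c=u^Tv>0$, and put
\[
b=u/c-v\in v^\perp,\qquad \Pi=I-uv^T/c .
\]
Then $1+|b|^2=c^{-2}$, and $\Pi$ is the projector onto $v^\perp$ along $u$, with $\|\Pi\|=1/c$. We define a random operator $A_1$ on $v^\perp$ in two steps, and call its law $\Prob_{u,v}$.

\begin{enumerate}
\item Let $\cN$ be the column space of $\Pi\Xi_0$, where $\Xi_0$ is standard Gaussian of size $n\times d$. The columns have covariance $I+bb^T$ on $v^\perp$. Let $\cL$ be the orthogonal complement of $\cN$ in $v^\perp$, so that $\dim\cL=m$. Write $b=b_1+b_2\in\cL\oplus\cN$, and put
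\[
c_0=(1+|b_1|^2)^{-1/2},\qquad \Delta=(I+b_1b_1^T)^{1/2}\ \text{ on }\cL .
\]
\item Given $\cN$, let $G:\cL\to\cL$ and $G':\cL\to\cN$ be independent and standard Gaussian. Put
\[
B_1=G\Delta^{-1},\qquad D_1=G'\Delta^{-1},\qquad A_1=\begin{bmatrix}B_1&0\\D_1&0\end{bmatrix}.
\]
\end{enumerate}
For $\lambda\ne0$, set $A_\lambda=\lambda uv^T/c+A_1\Pi$. Then
\begin{equation}\label{ginv}
A_\lambda^\#=\frac{uv^T}{c\lambda}+A_1^\#\Pi .
\end{equation}
Finally, define
\[
Z_\lambda=\frac{\det(B_1-\lambda I)^2}{m!}\exp\Big(\lambda\,b^TA_1b-\frac{\lambda^2}{2c^2}\Big),\qquad
\alpha_n=\frac{2^{(3-d)/2}\,\Gamma(\frac{r+1}2)}{\Gamma(\frac n2)}\sim2n^{(1-d)/2}.
\]

\begin{lemma}\label{count}
Let $A$ be a Gaussian matrix of nullity $d$, and let $\mathcal S$ be a measurable set. The probability that $A$ has a positive triple with $(\lambda,A)\in\mathcal S$ equals
\begin{equation}\label{palm}
4^{-n}\alpha_n\int_\R|\lambda|^d\,\E^+\Big[c^{-d-1}\,\E_{u,v}\big(Z_\lambda\mathbf 1_{\{(\lambda,A_\lambda)\in\mathcal S\}}\big)\Big]\,d\lambda .
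\end{equation}
Moreover, with $s=(1+c_0^2|b|^2)/2$,
\begin{equation}\label{meanZ}
\E_{u,v}(Z_\lambda\mid\cN)=c_0^2\,e^{-s\lambda^2}\sum_{k=0}^m\frac{\lambda^{2k}}{k!}\Big(1-\frac km(1-c_0^2)\Big).
\end{equation}
\end{lemma}

\begin{proof}
By uniqueness, the probability is the expected number of such triples. The left eigenvectors of $A$ with $\lambda\ne0$ are those of the block $B$ in \eqref{block}, so we apply Theorem \ref{eks} given $\cN$. After averaging over $\cN$, the vector $v$ is uniform on $S^{n-1}$, and $\cN$ is uniform in $v^\perp$. Under the conditioning in that theorem,
\[
A=\lambda vv^T+wv^T+A_1P_{v^\perp}.
\]
Here $w\in v^\perp$ is standard Gaussian, and $A_1$ is for the moment an independent Gaussian operator of nullity $d$ on $v^\perp$.

The right eigenvector is $u=c(v+b)$, where $w=(\lambda I-A_1)b$, and then $A=A_\lambda$. We change variables from $w$ to $b$ to $u$, using
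\[
dw=|\lambda|^d\,|\det(B_1-\lambda I)|\,db,\qquad db=c^{-n}du .
\]
The density of $w$ becomes
\[
(2\pi)^{-(n-1)/2}\exp\big(-\tfrac12|A_1b|^2+\lambda b^TA_1b-\tfrac12\lambda^2|b|^2\big).
\]

We absorb the factor $e^{-|A_1b|^2/2}$ into the law of $A_1$. Given $\cN$, this factor has mean $c_0^{n-1}$ and changes the covariance of each row to $\Delta^{-2}$. Since $1-c^2|b_2|^2=c^2/c_0^2$, Theorem \ref{macg} shows that the subspace in step 1 has density
\[
c^d(c/c_0)^{-(n-1)}=c^{-m}c_0^{n-1}.
\]
Thus the weighted law of $A_1$ is $c^m\Prob_{u,v}$, and the total power of $c$ is $c^{m-n}=c^{-d-1}$. The constants combine to $m!\,|S^{r-1}||S^{n-1}|(2\pi)^{-(r+n-1)/2}=\alpha_n$. The restriction to $u,v>0$ gives the factor $4^{-n}$. This proves \eqref{palm}.

Given $\cN$, the variable
\begin{equation}\label{lin}
b^TA_1b=c_0\,(b_1^TGb_1+b_2^TG'b_1)
\end{equation}
is centred Gaussian with variance $(1-c_0^2)|b|^2$. So the exponential in $Z_\lambda$ has mean $e^{-s\lambda^2}$, and weighting by it shifts $G$ by $\lambda c_0b_1b_1^T$. This shift turns $B_1-\lambda I$ into $(G-\lambda\Delta^{-1})\Delta^{-1}$. Choose a basis in which $\Delta^{-1}=\operatorname{diag}(c_0,1,\dots,1)$, and expand the determinant in principal minors of $G$. Distinct minors are orthogonal in $L^2$, and one of order $m-k$ has mean square $(m-k)!$. This gives \eqref{meanZ}.
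\end{proof}

\subsection{The probability with preconditioning}

\begin{theorem}\label{main1}
The function $\psi$ in \eqref{gamma} has a unique maximizer $a_*$, and $\kappa=-(\log\psi)''(a_*)>0$. For fixed $d\ge0$, a Gaussian matrix of nullity $d$ has a positive triple with probability $(C_d+o(1))\gamma^n$, where
\[
C_d=4a_*\sqrt{\frac{2+a_*^2}{\kappa\,(2-a_*^2)}}\ \left(\frac{1-a_*^2/2}{\sqrt{1-a_*^2+a_*^4/2}}\right)^{d}.
\]
If $d\ge1$, this is also the probability that some $Q$ satisfies \eqref{Q}.
\end{theorem}

Numerically, $a_*\approx0.791$ and $C_d\approx3.91\cdot0.910^{\,d}$.

\begin{proof}
The last assertion follows from Theorem \ref{crit}, because $E$ is almost surely irreducible. Let $p_n$ be the probability of a positive triple. Integrating \eqref{meanZ} in \eqref{palm} gives $p_n=4^{-n}\E^+w_n(c)$, where
\begin{equation}\label{wn}
w_n(c)=\frac{\alpha_n}{c^{d+1}}\sum_{k=0}^m\frac{\Gamma(k+\frac{d+1}2)}{k!}\,
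\E_{u,v}\Big[c_0^2\Big(1-\frac km(1-c_0^2)\Big)s^{-k-\frac{d+1}2}\Big].
\end{equation}

We first find the law of $c_0$. The subspace $\cN$ arises from a uniform subspace $\cN_0\subset v^\perp$ by stretching the direction of $b$ by $1/c$. Put $\beta=|P_{\cN_0}b|^2/|b|^2$. Its law does not depend on $c$, and $n\beta\to\chi_d^2$ in distribution, with $\beta=0$ when $d=0$. Taking an orthonormal basis of $\cN_0$ with at most one vector not orthogonal to $b$, we find $|b_2|^2=|b|^2\beta/(\beta+c^2(1-\beta))$. Hence
\[
c_0^2=c^2+\beta(1-c^2),\qquad s=s_0+\frac{\beta(1-c^2)^2}{2c^2},\qquad\text{where } s_0=1-\frac{c^2}2 .
\]

Put $f_n(c)=s_0^{\,n-1/2}w_n(c)$. With $k=m-j$,
\[
f_n(c)=\frac{s_0^{d/2}}{c^{d+1}}\sum_{j=0}^m s_0^{\,j}\,\frac{\alpha_n\Gamma(k+\frac{d+1}2)}{k!}\,
\E\Big[c_0^2\Big(1-\frac km(1-c_0^2)\Big)\Big(\frac{s_0}s\Big)^{k+\frac{d+1}2}\Big].
\]
The coefficient $\alpha_n\Gamma(k+\frac{d+1}2)/k!$ is at most $C(1+j)$, and tends to $2$ for fixed $j$. The expectation is at most $1$, and for fixed $j$ it tends to
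\[
c^4\,\E\exp\Big(-\chi_d^2\,\frac{(1-c^2)^2}{2c^2s_0}\Big)=c^4\Big(\frac{c^2s_0}{1-c^2+c^4/2}\Big)^{d/2}.
\]
Since $\sum_js_0^j=2/c^2$, we obtain
\begin{equation}\label{fn}
f_n(c)\le Cc^{-d-5},\qquad f_n(c)\to f(c)=\frac{4c\,s_0^{\,d}}{(1-c^2+c^4/2)^{d/2}},
\end{equation}
the convergence being locally uniform on $(0,1)$.

Next we remove the square of $c$ by a Hubbard--Stratonovich type identity. Put $k_n=\int_\R(1+y^2/2)^{-n}dy\sim\sqrt{2\pi/n}$ and $\varrho=\varrho(a)=2a/(2+a^2)$, so that $|\varrho|\le1/\sqrt2$. Then
\[
k_ns_0^{-n+1/2}=\int_\R\Big(s_0+\frac{(a-c)^2}2\Big)^{-n}da=\int_\R\Big(1+\frac{a^2}2\Big)^{-n}(1-\varrho c)^{-n}da .
\]
As $\sqrt{1-\varrho^2}=\sqrt{4+a^4}/(2+a^2)$, we have $M(\varrho)/(2\pi(1+a^2/2))=\psi(a)$. Lemma \ref{pos}$(iii)$ now yields
\begin{equation}\label{lap}
p_n=(1+o(1))\sqrt{\frac n{2\pi}}\int_\R\psi(a)^n\,\E^+_{\varrho}\big[f_n(c)(1-\varrho c)^{-1/2}\big]\,da .
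\end{equation}

For $a\le0$ we have $\psi(a)\le\psi(0)=1/4$, and $\psi(a)=O(a^{-2})$ at infinity. Also,
\[
(\log\psi)'(a)=\frac{2(2-a^2)}{\theta\,(2+a^2)\sqrt{4+a^4}}-\frac{2a^3}{4+a^4}.
\]
This is positive at $0$ and negative for $a\ge\sqrt2$. On $(0,\sqrt2)$, the first fraction decreases and the second has a positive derivative. So the maximizer $a_*$ is unique, lies in $(0,\sqrt2)$, and has $\kappa>0$.

At $a=a_*$, the vanishing of the derivative reads $\theta=\sqrt{1-\varrho^2}\,(2-a^2)/a^3$. Therefore
\[
\bar c(\varrho)=\frac{\varrho(2-a^2)+a^3}{2-a^2+\varrho a^3}=a_* .
\]
By \eqref{fn} and Lemma \ref{pos}$(i)$, $(ii)$, the expectation in \eqref{lap} is uniformly bounded, and it tends to $f(a_*)(1-\varrho(a_*)a_*)^{-1/2}$ as $n\to\infty$ and $a\to a_*$. Since $1-\varrho a=(2-a^2)/(2+a^2)$, Laplace's method gives $p_n\sim C_d\gamma^n$.
\end{proof}

For nonsingular $A$, the choice $Q=A^{-1}$ always satisfies \eqref{Q}. In that case, the characterization of \cite{kqz} quoted in the introduction gives the following reading of the theorem.

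\begin{cor}
For a standard Gaussian matrix $A$ of order $n$, some real polynomial in $A$ is entrywise positive with probability $(C_0+o(1))\gamma^n$.
\end{cor}

\subsection{The probability without preconditioning}

Typically, the smallest entries of $u$ and $v$ have order $n^{-3/2}$, and the entries of the second term in \eqref{ginv} have order $n^{-1/2}$. This suggests that group monotonicity requires $\lambda=O(n^{-5/2})$, which accounts for the power of $n$ in the next result.

\begin{theorem}\label{main2}
For fixed $d\ge0$ and all large $n$, a Gaussian matrix $A$ of nullity $d$ satisfies
\[
\delta\,n^{-3d-2}\,4^{-n}\le\Prob(A^\#\ge0)\le C\,n^{-3d-2}\,4^{-n}.
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Put $\nu_i=1/n+u_i^2+v_i^2$. Let $\mathcal U$ be the set of pairs $u,v>0$ such that
\begin{equation}\label{U}
\tfrac12\le c\le\tfrac34,\qquad \sum_i\nu_i(u_i^{-2}+v_i^{-2})\le C'n^2,\qquad\sum_i(u_iv_i)^{-2}\le C'n^5 .
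\end{equation}
We claim that $\Prob^+(\mathcal U)\ge1/2$ for a large constant $C'$. With probability at least $0.9$, both $|g|^2$ and $|h|^2$ lie in $[n/2,2n]$, and all $g_i,h_i$ exceed $1/(20n)$. On this event, the two sums are at most
\[
C\sum_i(1+g_i^2+h_i^2)(g_i^{-2}+h_i^{-2})\qquad\text{and}\qquad4n^2\sum_i(g_ih_i)^{-2}.
\]
Since $\E^+[g_i^{-2};\,g_i>1/(20n)]\le Cn$, Markov's inequality and Lemma \ref{pos}$(ii)$ prove the claim.

Fix $(u,v)\in\mathcal U$, so that $I\preceq\Delta\preceq2I$ in the semidefinite order. Let $\Prob^0$ be $\Prob_{u,v}$ weighted by $(\det G)^2/m!$. The cofactor formula gives $\E^0\|G^{-1}\|_F^2=m$. Given $\cN$, the law of $B_1$ is invariant under left multiplication by orthogonal maps. Hence
\[
\E^0\big(\|D_1B_1^{-2}\|_F^2\bigm|\cN,B_1^TB_1\big)\le d\,\E^0\big(\|B_1^{-2}\|_F^2\bigm|\cN,B_1^TB_1\big)=\frac dm\|B_1^{-1}\|_F^4 .
\]
By \eqref{block} and Markov's inequality, $\|A_1^\#\|_F^2\le Cn$ with $\Prob^0$-probability at least $0.9$. The variable $b^TA_1b$ is symmetric. So the event
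\[
\mathcal F=\{\|A_1^\#\|_F^2\le Cn,\ b^TA_1b\ge0\}
\]
has $\Prob^0(\mathcal F)\ge0.4$. On $\mathcal F$, for $0<\lambda\le n^{-2}$, we have $|\det(I-\lambda B_1^{-1})|\ge(1-Cn^{-3/2})^m=1-o(1)$. Since $(\det B_1)^2=c_0^2(\det G)^2\ge(\det G)^2/4$, it follows that
\begin{equation}\label{Zlow}
Z_\lambda\ge\frac{(\det G)^2}{8\,m!}.
\end{equation}

Put $R=A_1^\#\Pi$. Both $\Prob^0$ and $\mathcal F$ are invariant under conjugation by the orthogonal maps $O$ that fix $u$ and $v$. We average over these maps. Write $e_i=p_i+q_i$, with $q_i\in\operatorname{span}(u,v)$ and $p_i$ orthogonal to this plane. Then $|q_i|^2\le4\nu_i$, and $p_i^Tp_j=-q_i^Tq_j$ for $i\ne j$. Splitting $p_i$ into parts orthogonal and parallel to $p_j$, we get
\[
\E_O(p_i^TORO^Tp_j)^2\le2\|R\|_F^2\Big(\frac1{(n-2)(n-3)}+\frac{(p_i^Tp_j)^2}{n-2}\Big).
\]
Also, $\E_O(q_i^TRO^Tp_j)^2\le|q_i|^2\|R\|_F^2/(n-2)$, the transposed term is similar, and $(q_i^TRq_j)^2\le|q_i|^2|q_j|^2\|R\|_F^2$. Altogether,
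\[
\E^0[R_{ij}^2;\,\mathcal F]\le Cn\big(\nu_i\nu_j+\mathbf 1_{\{i=j\}}/n\big).
\]
By \eqref{U}, this gives $\E^0[\sum_{i,j}R_{ij}^2/(u_iv_j)^2;\,\mathcal F]\le Cn^5$. Thus, with $\Prob^0$-probability at least $0.2$, the event $\mathcal F$ holds and $|R_{ij}|\le Cn^{5/2}u_iv_j$ for all $i,j$. Then \eqref{ginv} shows that $A_\lambda^\#\ge0$ for $0<\lambda\le\delta n^{-5/2}$. From \eqref{palm} and \eqref{Zlow}, we conclude that
\[
\Prob(A^\#\ge0)\ge\delta\,4^{-n}\alpha_n\int_0^{\delta n^{-5/2}}\lambda^d\,d\lambda\ge\delta\,n^{-3d-2}4^{-n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
If $A^\#\ge0$ is irreducible, its Perron vectors form a positive triple of $A$ with $\lambda=1/\rho(A^\#)>0$. No nonzero eigenvalue of $A$ has a smaller modulus. Let $\varepsilon\in(0,1)$ be a small constant, to be fixed below. By Theorem \ref{hole}, the case $\lambda>\varepsilon\sqrt n$ has negligible probability. So we apply \eqref{palm} with $0<\lambda\le\varepsilon\sqrt n$.

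As $s\ge1/2$, formula \eqref{meanZ} gives $\E_{u,v}Z_\lambda\le e^{\lambda^2/2}$. By Lemma \ref{pos}$(i)$, $(ii)$ and the Cauchy--Schwarz inequality, the pairs with $c<1/2$ contribute at most $4^{-n}n^Ce^{\varepsilon^2n/2-\delta n}$. This is negligible for small $\varepsilon$. From now on, $c\ge1/2$, so that $|b|^2\le3$ and $I\preceq\Delta\preceq2I$. It remains to bound
\[
J(\lambda)=\E^+\big[\mathbf 1_{\{c\ge1/2\}}\,\E_{u,v}\big(Z_\lambda\mathbf 1_{\{A_\lambda^\#\ge0\}}\big)\big].
\]

\medskip\noindent\emph{Step 1: a rotation invariant weight.}
Let $\tau=(n\lambda)^{2/3}/n$ and $x=4\lambda^2/\tau$. Then
\[
(G-\lambda\Delta)^T(G-\lambda\Delta)\preceq(1+\tau)(G^TG+xI),
\]
so $\det(B_1-\lambda I)^2\le(1+\tau)^m\omega$, where $\omega=\det(G^TG+xI)$. Expanding in Gram determinants of sets of columns gives
\[
\E\omega=\sum_{j=0}^m\binom mj\frac{m!}{j!}\,x^j\le m!\,e^{2\sqrt{mx}}.
\]
Consequently,
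\begin{equation}\label{det}
\frac{\det(B_1-\lambda I)^2}{m!}\le e^{5(n\lambda)^{2/3}}\,\frac{\omega}{\E\omega}.
\end{equation}

Let $\Prob^*$ be $\Prob_{u,v}$ weighted by $\omega/\E\omega$. This does not change the law of $\cN$, and $G$ remains invariant under left multiplication by orthogonal maps.

Given $\cN$, fix a unit vector $e\in\cL$, and condition on the restriction of $G$ to $e^\perp$. By the same expansion, $\omega$ is a non-negative constant plus a positive semidefinite quadratic form in the Gaussian vector $Ge$. Its conditional second moment is therefore at most three times its squared conditional mean. By the Cauchy--Schwarz inequality, for any variable $\phi\ge0$ and any constant $t$,
\begin{equation}\label{col}
\E_{u,v}\big(\phi^2\bigm|\cN,\,G|_{e^\perp}\big)\le t\ \text{ a.s.}\quad\Longrightarrow\quad\E^*(\phi\mid\cN)\le\sqrt{3t}.
\end{equation}
Taking $e$ parallel to $b_1$ and using \eqref{lin}, we obtain
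\begin{equation}\label{mgf}
\E^*e^{2\lambda b^TA_1b}\le\sqrt3\,e^{12\lambda^2}.
\end{equation}

\medskip\noindent\emph{Step 2: finding a negative entry.}
Let $1\le k\le n/5$ be an integer, and put $\eta=10kn^{-3/2}$. Draw $(u,v)$ from $\Prob^+$ and, if $c\ge1/2$, draw $A_1$ from $\Prob^*$. We show that the following four properties hold outside an event of probability $Ce^{-\delta k}$.

\smallskip
(a) \emph{There are index sets $J_u,J_v$ of size $k$ with $u_i\le\eta$ on $J_u$ and $v_j\le\eta$ on $J_v$. Moreover, $\max_jv_j\le1/(2\sqrt{d+1})$.}

The number of $i$ with $g_i\le5k/n$ is binomial with mean at least $2k$, and the same is true for $h$. So the property follows from Chernoff's bound, from $|g|,|h|\ge\sqrt n/2$, and from the Gaussian tail bound for $\max_jh_j$.

\smallskip
(b) \emph{There is a unit vector $z\ge0$, orthogonal to $\cN$, supported on at most $d+1$ indices of $J_u$.}

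For $d=0$, take a coordinate vector. Otherwise, row $i$ of $\Pi\Xi_0$ is $\xi_i-(u_i/c)\zeta$, where $\xi_i$ is row $i$ of $\Xi_0$ and $\zeta=v^T\Xi_0$. Outside an event of probability $Ce^{-\delta k}$, we have $|\zeta|\le\sqrt k/2$, and each of the $2^d$ orthants contains some $\xi_i$, $i\in J_u$, whose coordinates all have modulus greater than $1$. As $|(u_i/c)\zeta|\le\eta\sqrt k<1$, the rows of $\Pi\Xi_0$ indexed by $J_u$ meet every open orthant. Their convex hull thus contains $0$, and Carath\'eodory's theorem supplies $z$.

\smallskip
Choose $z$ as a function of $(u,v,\cN)$. By (a), $z^Tv\le1/2$, so $z_1=P_\cL z$ satisfies $|z_1|\ge1/2$. Put $y=B_1^{-T}z_1=G^{-T}\Delta z_1\in\cL$.

\smallskip
(c) \emph{We have $|y|\ge1/(2\sqrt k)$.}

Let $e=\Delta z_1/|\Delta z_1|$. Then $|y|\ge|G^{-T}e|/2$, and $1/|G^{-T}e|$ is the distance from $Ge$ to the hyperplane $G(e^\perp)$ of $\cL$. Under $\Prob_{u,v}$, given $\cN$ and $G|_{e^\perp}$, this distance is the modulus of a standard normal variable. Apply \eqref{col} to the indicator of the event that it exceeds $\sqrt k$.

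\smallskip
(d) \emph{Some $j\in J_v$ satisfies $(\Pi^Ty)_j\le-|y|/(4\sqrt n)$.}

By left invariance, $y/|y|$ is uniform on the unit sphere of $\cL$. It therefore has the law of $P_\cL\xi/|P_\cL\xi|$, with $\xi\in\R^n$ standard Gaussian. The matrix
\[
T=I-\Pi^TP_\cL=(I-P_\cL)+vu^TP_\cL/c
\]
has rank at most $d+1$ and norm at most $3$. Outside an event of probability $Ce^{-\delta k}$, we have $|T\xi|^2\le k/40$ and $|\xi|\le2\sqrt n$, and at least $k/10$ indices $j\in J_v$ satisfy $\xi_j\le-1$. One of these indices has $|(T\xi)_j|\le1/2$, and then $(\Pi^TP_\cL\xi)_j\le-1/2$. This proves (d).

\smallskip
Since $z\perp\cN$, the block $D_1B_1^{-2}$ of $A_1^\#$ does not contribute to $z^TA_1^\#$. When (a)--(d) hold, \eqref{ginv} therefore gives
\[
z^TA_\lambda^\#e_j=\frac{(z^Tu)\,v_j}{c\lambda}+(\Pi^Ty)_j\le\frac{2\sqrt{d+1}\,\eta^2}{\lambda}-\frac1{8\sqrt{kn}} .
\]
The right side is negative if $\lambda>1600\sqrt{d+1}\,(k/n)^{5/2}$. As $z\ge0$, the matrix $A_\lambda^\#$ then has a negative entry.

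\medskip\noindent\emph{Step 3: integration.}
Put $\ell=n\min(\lambda^{2/5},1)$ and $k=\lfloor\delta_0\ell\rfloor$, where $\delta_0\le1/5$ satisfies $1600\sqrt{d+1}\,\delta_0^{5/2}<1$. Under the law used in Step 2, the event $\{c\ge1/2,\ A_\lambda^\#\ge0\}$ has probability at most $Ce^{-\delta\ell}$. If $k=0$, this holds after enlarging $C$. By \eqref{det}, \eqref{mgf} and the Cauchy--Schwarz inequality,
\[
J(\lambda)\le C\exp\big(5(n\lambda)^{2/3}+6\lambda^2-\delta\ell\big),
\]
where $C$ and $\delta$ do not depend on $\varepsilon$.

Now $\lambda^2\le(n\lambda)^{2/3}$ for $\lambda\le\sqrt n$. Further, $(n\lambda)^{2/3}\le n^{-1/3}\ell$ for $\lambda\le1$, and $(n\lambda)^{2/3}\le\varepsilon^{2/3}\ell$ for $1\le\lambda\le\varepsilon\sqrt n$. For small $\varepsilon$ and large $n$, we thus have $J(\lambda)\le Ce^{-\delta\ell}$. The remaining part of \eqref{palm} is at most
\[
C\,4^{-n}\alpha_n\Big(\int_0^\infty\lambda^de^{-\delta n\lambda^{2/5}}d\lambda+n^Ce^{-\delta n}\Big)
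\le C\,4^{-n}n^{\frac{1-d}2-\frac{5(d+1)}2}=C\,n^{-3d-2}4^{-n}.\qedhere
\]
\end{proof}

The nonsingular case gives a lower bound for Algorithm 2 of \cite{nsm}, which draws random matrices $U$ until $A=U-V$ is a proper G-weak regular splitting.

\begin{cor}
A standard Gaussian matrix of order $n$ is monotone with probability $\asymp n^{-2}4^{-n}$. Hence, with independent standard Gaussian draws, that algorithm needs at least $\delta n^24^n$ draws on average for every nonsingular input.
\end{cor}

The base $1/4$ is not peculiar to the normal law. The next result treats the model of \cite{fk}, without optimizing the power of $n$.

\begin{theorem}
If the entries of $A\in\R^{n\times n}$ are independent and uniform on $(-1,1)$, then $\delta n^{-18}4^{-n}\le\Prob(A^{-1}\ge0)\le2\cdot4^{-n}$, where $\delta>0$ is absolute.
\end{theorem}

\begin{proof}
Almost surely, $A^{-1}$ has no zero entry. Changing the signs of rows and columns shows that its $2^{2n-1}$ possible sign patterns of rank one are equally likely. This gives the upper bound. For the lower bound, it suffices to show that one of these patterns occurs with probability at least $\delta n^{-18}$. Write
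\[
A=\begin{bmatrix}B&x\\y^T&t\end{bmatrix},\qquad
A^{-1}=\begin{bmatrix}B^{-1}&0\\0&0\end{bmatrix}+\frac1{t-y^Tp}\begin{bmatrix}p\\-1\end{bmatrix}\begin{bmatrix}q\\-1\end{bmatrix}^T,
\]
where $p=B^{-1}x$ and $q=B^{-T}y$.

If $\xi$ has independent entries uniform on $(-1,1)$, then $\Prob(|w^T\xi|\le\varepsilon)\le\varepsilon/\|w\|_\infty$ for fixed $w\neq0$. Row $i$ of $B^{-1}$ has inner product $1$ with column $i$ of $B$, and the line it spans is determined by the other columns. So its maximum norm is at least $1/n$, and is at least $T$ with probability at most $1/T$. The same holds for the columns of $B^{-1}$. Thus, outside an event of probability $3n^2/T$,
\begin{equation}\label{good}
|(B^{-1})_{ij}|<T,\qquad|p_i|>1/T,\qquad|q_j|>1/T\qquad\text{for all }i,j .
\end{equation}

With probability at least $1/2$, all entries of $B^{-1}$ have modulus at most $2n$, and then $\|p\|_1\le2n^3$. Given $p$, the variable $y^Tp$ is symmetric, unimodal and bounded by $\|p\|_1$. Hence $\Prob(|y^Tp|\le1/2)\ge1/(8n^3)$. Take $T=48n^5$. Then \eqref{good} and $|y^Tp|\le1/2$ hold together with probability at least $1/(16n^3)$. Given these, $|t-y^Tp|<T^{-3}$ has probability $T^{-3}$. In that case, the rank one term determines the sign of every entry of $A^{-1}$.
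\end{proof}

\section{Examples}

The first example applies Theorem \ref{crit}$(ii)$ to a matrix whose group inverse has entries of both signs.

\begin{example}
Consider the matrix of Example 5.3 in \cite{nsm},
\[
A=\begin{bmatrix}3&-1&-9\\-5&-5&-12\\-18&-14&-27\end{bmatrix}.
\]
Its eigenvalues are $-37$, $8$ and $0$. The eigenvalue $-37$ has the unnormalized eigenvectors $u=(4,7,17)^T$ and $v=(38,34,75)^T$, with $v^Tu=1665$. The choice $\varepsilon=-1/8$ gives $Q=I-uv^T/1480$ and
\[
(QA)^\#=\frac8{61605}\,uv^T+\frac1{2880}\,(7,1,-4)^T(41,13,-15)>0 .
\]
\end{example}

The next example shows that no commuting preconditioner reaches the systems that arise from irreducible Markov chains.

\begin{example}
Let $A$ be an irreducible singular $M$-matrix of order $n\ge2$. It has right and left null vectors $x,y>0$, so $E=I-xy^T/(y^Tx)$ is irreducible. Every right eigenvector for a nonzero eigenvalue is orthogonal to $y$, and hence is not positive. By Theorem \ref{crit}$(iii)$, no $Q$ satisfies \eqref{Q}.
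\end{example}

The last example checks the normalization of the counting formula.

\begin{example}
For $n=2$ and $d=0$, formula \eqref{wn} becomes $w_2(c)=4\pi c\,(2-c^2)^{-3/2}$. Thus
\[
p_2=\frac1{2\pi^2}\int_0^{\pi/2}\Big(\frac\pi2-t\Big)w_2(\cos t)\,dt=\frac2\pi\int_0^{\pi/2}\frac{\sin t\,dt}{\sqrt{2-\cos^2t}}=\frac12 .
\]
This agrees with the fact that a generic $2\times2$ matrix has a positive triple exactly when its off-diagonal entries have the same sign.
\end{example}

\section{Conclusion}

We have characterized the index one matrices that a commuting preconditioner can make group monotone. For Gaussian matrices of fixed nullity $d\ge1$, such preconditioning raises the probability that Theorem \ref{conv} applies from order $n^{-3d-2}4^{-n}$ to $(C_d+o(1))\gamma^n$. All but an exponentially small fraction of the matrices that can be preconditioned therefore belong to the mixed sign case left open in \cite{nsm}. Rank one modifications of the identity already achieve the whole gain.

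These estimates assume that $d$ is fixed, and they do not concern preconditioners that fail to commute with $A$. We have not determined whether $n^{3d+2}4^n\,\Prob(A^\#\ge0)$ has a limit.

\end{document}
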